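# The Large-Sample Memorization–Generalization Frontier of Convex and Non-Convex Kernel Machines in the Rules-and-Facts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rules-and-Facts (RAF) model, $n=\alpha d$ Gaussian inputs are labelled by a halfspace, except for a fraction $\varepsilon$ of random facts. The learner must both learn the halfspace and recall the facts. We determine the best compromise available to global minimizers of a ridge-penalized risk with a dot-product kernel that has a linear and a nonlinear part. The loss is optimized over all margin losses, convex or not, that are non-increasing on negative margins.

Fix the kernel and $0<\varepsilon<1$, and let $d\to\infty$ first. For $\alpha\ge1$, the smallest generalization error compatible with memorization error $(1-\delta)/2$ is of order $\sqrt{\delta/\alpha}+\alpha^{-5/6}$. For odd kernels we find the exact large-$\alpha$ constant at every $\delta$, and losses that attain it. Thus any fixed level of recall above chance forces the rate $\alpha^{-1/2}$, and no loss gives a fixed kernel the Bayes rate $\alpha^{-1}$.

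For the same class of kernels we prove the conjecture of Farné, Boncoraglio and Zdeborová that support vector machines have rate $\alpha^{-1/2}$, and we show that no convex loss has a faster rate. The lower bounds come from a Gaussian comparison inequality that constrains global minimizers of non-convex risks at every $\alpha$, without assuming replica symmetry.

## 1 Introduction

Many tasks consist of a regular part and a list of exceptions, and a useful predictor has to get both right. Farné, Boncoraglio and Zdeborová [1] proposed the RAF model as a solvable instance. Their replica analysis shows that kernel methods can recall every fact and still learn the rule. It also exposes a gap: the Bayes-optimal error decays as $\alpha^{-1}$, while that of kernel ridge regression decays as $\alpha^{-1/2}$. They conjectured the slow rate for the hinge loss too, and suggested that kernel methods cannot combine the Bayes rate with recall.

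The gap has three possible causes: the convexity of the loss, the kernel, and recall itself. We separate them by optimizing over the loss.

**The cost of memorization and the choice of loss.** The theory of benign overfitting usually compares interpolation with regularization for a given loss [2]. For the RAF model, Ref. [3] extends this comparison to early stopping.

Optimization over losses has been studied for linear models without a recall constraint. Refs. [4, 5] treat convex losses, and Refs. [6, 7] construct losses whose stationarity equations reproduce the Bayes estimator. Non-convex losses are hard to exclude in a lower bound. Their replica formula has been proved under a stability condition [8], but an arbitrary loss need not satisfy that condition. Our lower bounds do not require solving the asymptotics of the given loss.

**The RAF task.** The inputs $x^1,\dots,x^n$ are independent $\mathcal N(0,I_d)$ vectors, and the teacher $e_\star$ is a uniformly random unit vector. With probability $a=1-\varepsilon$, the label is $y^\mu=\operatorname{sign}(e_\star\cdot x^\mu)$. Otherwise it is a uniform sign, and the sample is a *fact*. Throughout, $\varepsilon\in(0,1)$ is fixed. The limit $d\to\infty$ at fixed $\alpha=n/d$ is always taken first.

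**The analyzed learners.** We consider kernels
$$
K(x,x')=\sum_{k\ge0}c_k\cos^k(x,x'),\qquad c_k\ge0,\qquad \mu_1^2=c_1>0,\qquad \mu_\star^2=\sum_{k\ge2}c_k\in(0,\infty).
$$
A kernel is *odd* if $c_k=0$ for all even $k$. The erf and sign kernels of [1] are odd, and odd kernels realize every ratio $\mu_\star/\mu_1$.

A *kernel machine* is a global minimizer, with finite objective value, of
$$
\sum_{\mu=1}^n\ell\big(y^\mu f(x^\mu)\big)+\frac\lambda2\|f\|_K^2 \tag{1}
$$
over the Hilbert space of $K$. Here $\lambda>0$ and $\ell:\mathbb R\to\mathbb R\cup\{+\infty\}$.

We call $\ell$ *admissible* if it is non-increasing on $(-\infty,0]$, so that a larger mistake is never cheaper. Neither continuity nor convexity is required. The square, hinge, logistic, ramp and zero-one losses are admissible. Infinite values include the hard-margin machine and the minimum-norm interpolator.

**Evaluation quantities.** As in [1], $\mathcal E_{\rm gen}$ is the probability of disagreeing with the teacher on a new input, and $\mathcal E_{\rm mem}$ is the fraction of misclassified facts. A zero output counts as an error. The teacher itself has $\mathcal E_{\rm mem}\to1/2$.

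For a recall level $\delta\in[0,1]$, let $\mathcal E^\star(\alpha,\delta,K)$ be the infimum of the numbers $E$ for which some kernel machines with admissible losses satisfy, in probability,
$$
\mathcal E_{\rm gen}\le E+o(1),\qquad \mathcal E_{\rm mem}\le\frac{1-\delta}2+o(1).
$$
The loss and $\lambda$ may depend on $d$ and on the training set.

**Key take-away.** In a kernel machine, the coefficient that stores a sample is also the weight of that sample in the estimate of the rule. All coefficients add noise to this estimate. Only those of samples near the teacher's boundary pull it toward the teacher. Since the loss does not change when the training margins are permuted, global optimality limits how sharply the coefficients can concentrate near the boundary. These three effects determine the frontier.

## 2 Characterization of global minimizers in high dimension

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. The symbol $\xi$ denotes an independent standard Gaussian variable or vector. The Euclidean norm is $|\cdot|$. On $\mathbb R^n$ we also use $\|v\|^2=|v|^2/n$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

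### 2.1 The rule part and the memory part of a predictor

Let $Z$ have rows $y^\mu x^\mu$. In an orthonormal basis starting with $e_\star$, we have $Z=[U,G]$, where $U$, $G$ and the label vector $y$ are independent. The matrix $G$ is standard Gaussian. The teacher margins $U_\mu$ have density
$$
\varphi(u)(1+a\operatorname{sign}u),\qquad\text{so that}\qquad \mathbb EU^2=1,\quad \bar U:=\mathbb EU=a\sqrt{2/\pi}.
$$

For $M\in\mathbb R^n$, let $f_M=\sum_\mu w_\mu K(\cdot,x^\mu)$ be the function of least norm with margins $y^\mu f_M(x^\mu)=M_\mu$. Put $N(M)=\mu_\star^2\|f_M\|_K^2/n$. Its linearized version is
$$
N_0(M)=\min_{\theta,b}\ \|M-Z\theta-by\|^2+\Lambda|\theta|^2+\Lambda_0b^2,\qquad \Lambda=\frac{\mu_\star^2}{\mu_1^2\alpha}, \tag{2}
$$
where $\Lambda_0=\mu_\star^2/(nc_0+\alpha c_2)$. For odd kernels, $\Lambda_0=\infty$ and $b=0$.

At the minimizer of (2), call $u=Z\theta+by$ the *rule part* of the margins and $\psi=M-u$ the *memory part*.

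**Lemma 1.** *In probability and uniformly in $M$, we have $N(M)=(1+o(1))N_0(M)$ and $|\theta|+|b|+\|\psi\|=O(\|M\|)$. Moreover,*
$$\big\|\psi-\mu_\star^2(y^\mu w_\mu)_\mu\big\|=o(\|M\|),\qquad \mathbb E_x\big(f_M(x)-\theta\cdot x-b\big)^2=o(\|M\|^2).
$$

This is a form of El Karoui's linearization [9]; see Appendix A.

Write $\theta=(m,\theta_\perp)$ and $r=|\theta_\perp|$. Take a sequence of nonzero kernel machines, rescaled so that $\|M\|=1$. A *limit point* is a joint subsequential limit of $(m,r,b)$, of $\|\psi\|$, and of the empirical law of $(U_\mu,u_\mu,\psi_\mu)$. We use the same letters for the limiting variables, and define
$$
\bar\psi(U)=\mathbb E[\psi\mid U].
$$

The proofs use countably many statements of convergence in probability. Every subsequence has a further subsequence along which they hold almost surely, and limit points are taken on that event. A bound valid at all limit points therefore holds in probability.

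If $(m,r,b)\ne0$, Lemma 1 gives the limiting error. It is at least $1/2$ when $m\le0$. When $m>0$,
$$
\mathcal E_{\rm gen}=\mathbb E\,\Phi\Big(\frac{|r\xi+b|}m\Big)-\frac12\ \ge\ \frac1\pi\arctan\frac rm . \tag{3}
$$

### 2.2 An inequality for every loss

**Theorem 1.** *Let $\alpha>0$, and let the losses be arbitrary, admissible or not. Every limit point has $(m,r,b)\neq0$. If $m>0$, then:*

*(i) The function $t\mapsto\bar\psi(t)+mt$ is non-decreasing, and $\mathbb E[U\bar\psi(U)]=\Lambda m$.*

*(ii) We have $\bar\psi(0^+)>0$ and*
$$
\frac rm\ \ge\ \sqrt{\frac{\pi}{2\alpha}}\ \frac{\|\bar\psi\|_2}{a\,\bar\psi(0^+)} . \tag{4}
$$

*(iii) If the losses are convex, $\bar\psi$ is non-increasing.*

Equation (4) has the form of the classical variance formula for M-estimators. Here it holds as an inequality at finite $\alpha$, however rough the loss landscape is. The proof is in Appendix B.

## 3 Results and their implications

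### 3.1 The frontier

Define $\tau\in[0,\infty]$ by $2\Phi(\tau)-1=\delta$, and let $Q(t)=\int_0^tu^2\varphi(u)\,du$. Set
$$
S=\varepsilon Q(\tau)+\frac{2\Lambda^2}{2-\varepsilon},\qquad
\mathcal V(S)=\min_{h>0}\frac1{h^2}\Big[S+(2-\varepsilon)\int_0^h(h-u)^2\varphi(u)\,du\Big]. \tag{5}
$$
The expression being minimized is strictly convex in $1/h$. Its minimizer solves
$$
(2-\varepsilon)H(h)=S,\qquad H(h)=\int_0^hu(h-u)\varphi(u)\,du=\int_0^h\big(\varphi(0)-\varphi(u)\big)du. \tag{6}
$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

*(a) For all $\alpha\ge1$, all $\delta\in[0,1]$ and all kernels as in Section 1,*
$$
\mathcal E^\star(\alpha,\delta,K)\ \asymp\ \sqrt{\frac\delta\alpha}+\frac{\min(\Lambda,1)^{1/3}}{\sqrt\alpha}+\frac1\alpha , \tag{7}
$$
*with constants depending only on $\varepsilon$.*

*(b) Let $\alpha\to\infty$, with $\delta$ and $K$ allowed to depend on $\alpha$. Assume that $\Lambda\to0$ and $\alpha(\delta+\Lambda^{2/3})\to\infty$; both are automatic for a fixed kernel. Then*
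$$
\mathcal E^\star(\alpha,\delta,K)\ \ge\ (1+o(1))\sqrt{\frac{\mathcal V(S)}{2\pi(1-\varepsilon)^2\alpha}} . \tag{8}
$$
*Equality holds for odd kernels. It holds for all kernels if $\delta\to0$ and $\Lambda^{2/3}=o(\delta)$.*

To read (5), take $m=1$ and $h=\bar\psi(0^+)$. The bracket collects three contributions to $\|\bar\psi\|_2^2$ in (4):

- Lifting the facts with $-\tau<U<0$ to margin zero costs $\varepsilon Q(\tau)$.
- Sustaining the rule part against the penalty costs $2\Lambda^2/(2-\varepsilon)$.
- By Theorem 1(i), $\bar\psi(U)\ge h-U$ for $U>0$. This costs the integral.

### 3.2 Three regimes

**Recall-limited regime.** For a fixed kernel and $\delta\gg\alpha^{-2/3}$, the kernel drops out of (8). For small $\delta$,
$$
\mathcal V\simeq\big(\varepsilon(2-\varepsilon)^2/32\big)^{1/3}\delta .
$$
Any fixed $\delta>0$ forces the rate $\alpha^{-1/2}$.

The losses that attain (8) are built, by smoothing and adding small quadratic terms, from the staircase
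$$
\tfrac12\tau^2\,\mathbb 1\{M<0\}+\tfrac12h^2\,\mathbb 1\{M<h\}.
$$
This is a sum of two error-counting losses of Gardner–Derrida type [10]. The first step stores the facts, and the second locates the boundary.

At $\varepsilon=0.2$ and perfect recall, $\mathcal V\approx0.33$. The corresponding constant is $0.59$ for kernel ridge regression [1] and $0.57$ for the hard-margin machine (Theorem 3). With an odd kernel, the optimal loss therefore needs asymptotically over 40% fewer samples than either.

**Kernel-limited regime.** For a fixed kernel and $\delta=O(\alpha^{-2/3})$, the optimal rate is $\alpha^{-5/6}$. The lower bound on this rate uses neither recall nor admissibility. For an odd kernel and $\delta=o(\alpha^{-2/3})$,
$$
\mathcal E^\star\simeq\frac1{(1-\varepsilon)\sqrt{2\pi}}\Big(\frac{3(2-\varepsilon)}{4\pi}\Big)^{1/6}\Big(\frac{\mu_\star}{\mu_1}\Big)^{2/3}\alpha^{-5/6}.
$$

**Bayes regime.** By (7), $\mathcal E^\star=O(1/\alpha)$ exactly when $\delta=O(1/\alpha)$ and $\mu_\star/\mu_1=O(\alpha^{-1/4})$. The kernel must then be almost linear, and only $O(d)$ facts can be recalled beyond chance.

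### 3.3 The large-$\alpha$ rate of convex losses

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and a kernel as in Section 1.*

*(a) For every $\alpha>0$, kernel machines with convex losses and any regularization satisfy, in probability,*
$$
\mathcal E_{\rm gen}\ge\frac1\pi\arctan\sqrt{\frac{\pi\varepsilon}{2(2-\varepsilon)(1-\varepsilon)^2\alpha}}-o(1).
$$

*(b) Take the hinge loss and a fixed $\lambda\ge0$, where $\lambda=0$ denotes the hard-margin machine. Let $g(u)=\min\{(1-u)_+,\mu_\star^2/\lambda\}$, and let $\rho_0>0$ solve $\mathbb E[Ug(\rho_0U)]=0$. Then, as $\alpha\to\infty$,*
$$
\mathcal E_{\rm gen}\simeq\frac{\|g(\rho_0U)\|_2}{g(0)\,(1-\varepsilon)\sqrt{2\pi\alpha}} .
$$

Together, (a) and (b) prove the conjecture of [1, Sec. 3.4] for nonlinear kernels, with fixed or optimally tuned $\lambda$. At $\varepsilon=0.2$, $\alpha=20$ and $\lambda=0$, the formula gives $0.084$. The numerical solution in [1], optimized over the kernel, gives $0.0846$.

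## 4 Conclusion

Each of the three obstacles excludes the Bayes rate by itself. Convexity limits the rate to $\alpha^{-1/2}$. A fixed nonlinear kernel limits it to $\alpha^{-5/6}$. With an admissible loss, recall at level $\delta$ limits the error to order $\sqrt{\delta/\alpha}$.

These statements concern global minimizers of (1). They do not cover local minima, early stopping, other elements of the Hilbert space, or learned features. We have not determined the exact frontier at finite $\alpha$. Nor have we determined the constant for kernels with an even part, outside the range in Theorem 2(b), because a non-convex loss can then favour a nonzero offset $b$.

## Appendix A. Linearization of the kernel

**Proof of Lemma 1.** Let $X$ be the input matrix, $\mathbf K$ the Gram matrix, and
$$
\mathbf K_0=\mu_\star^2I+\frac{\mu_1^2}dXX^\top+\Big(c_0+\frac{c_2}d\Big)\mathbf 1\mathbf 1^\top .
$$
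As in [9], $\|\mathbf K-\mathbf K_0\|_{\rm op}\to0$, by three estimates:

- We have $\max_\mu\big||x^\mu|^2/d-1\big|\to0$, which handles degree one.
- The off-diagonal matrix with entries $\cos^2(x^\mu,x^\nu)-1/d$ has $\mathbb E\operatorname{tr}(\cdot)^4=O(n^4/d^6+n^3/d^4)$.
- The off-diagonal terms of degree at least three have expected squared Frobenius norm $O(n^2/d^3)$.

Since $\mathbf K_0\succeq\mu_\star^2I$, the quadratic forms $\mathbf K^{-1}$ and $\mathbf K_0^{-1}$ agree up to a factor $1+o(1)$.

Put $\mathbf f=(y^\mu M_\mu)_\mu$. Then $N=\mu_\star^2\mathbf f^\top\mathbf K^{-1}\mathbf f/n$, and ridge duality gives the same formula for $N_0$ with $\mathbf K_0$. With $w^0=\mathbf K_0^{-1}\mathbf f$, the minimizer of (2) is
$$
\theta=\frac{\mu_1^2}dX^\top w^0,\qquad b=\Big(c_0+\frac{c_2}d\Big)\sum_\mu w^0_\mu,\qquad\psi_\mu=\mu_\star^2y^\mu w^0_\mu .
$$
These are $O(\|M\|)$, because $N_0\le\|M\|^2$ and $by=M-\psi-Z\theta$. Also $w=\mathbf K_0^{-1}(\mathbf f+(\mathbf K_0-\mathbf K)w)$ and $\|w\|=O(\|M\|)$. By linearity, replacing $w^0$ with $w$ changes $\theta$, $b$ and $\psi$ by $o(\|M\|)$.

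Now expand $f_M$ at a new input $x$. The constant term, the linear term and the mean of the quadratic term give $\theta\cdot x+b+o(\|M\|)$ in $L^2$.

The variance of the quadratic term is at most
$$
Cd^{-2}\sum_{\mu,\nu}w_\mu w_\nu\cos^2(x^\mu,x^\nu)=O(|w|^2/d^2).
$$
By Cauchy–Schwarz, the remaining terms have second moment $O(|w|^2n/d^3)$. Both are $o(\|M\|^2)$. ∎

**A bound on the error field.** Let $e=u-mU=G\theta_\perp+by$ and $R^2=r^2+b^2$. Any given $k$ rows of $G$ have operator norm at most $\sqrt k+\sqrt d+o(\sqrt n)$, and $G$ is independent of $U$. Hence, for $\alpha\ge1$, $t\ge1/\alpha$ and $\eta>0$,
$$
\mathbb Ee^2\le CR^2,\qquad\mathbb E[e^2;|U|<t]\le CtR^2,\qquad\mathbb P\big(|e|>\eta\max(|U|,t)\big)\le\frac{CR^2}{\eta^2t}. \tag{9}
$$
The third bound follows from the first two by Markov's inequality on the dyadic shells of $|U|$. All three hold for the empirical laws at large $d$, and hence at limit points.

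## Appendix B. Proof of Theorem 1

### B.1 A comparison inequality

For a nonempty compact set $\mathcal M\subset\mathbb R^n$, define
$$
F(v,r)=\min_{|\vartheta|\le r}\operatorname{dist}(v+G\vartheta,\mathcal M),\qquad\bar F(v,r)=\mathbb E_GF(v,r).
$$
Distances are measured in $\|\cdot\|$, and $v$ and $\mathcal M$ are held fixed in the expectation.

The next lemma says that extra radius can simulate a chosen shift of $v$, at the price of adding independent noise. It is in the spirit of the statistical tilt symmetry of random-field models [11]. Its proof uses one step of Gaussian conditioning [12].

**Lemma 2.** *Fix $r,\Delta\ge0$, and put $\sigma^2=2r\Delta+\Delta^2$. Uniformly over $\mathcal M$, $v$ and $\chi\in\mathbb R^n$ with $\|\chi\|=1$,*
$$
\bar F(v,r+\Delta)\le\mathbb E_\xi\,\bar F\Big(v+\frac{\Delta}{\sqrt\alpha}\chi+\sigma\xi,\ r\Big)+o(1).
$$

*Proof.* Let $\zeta=G^\top\chi/\sqrt n$, and let $\Pi$ be the projection onto $\chi^\perp$. Then $G=\chi\zeta^\top/\sqrt n+\Pi G$, where $\zeta$ is standard Gaussian and independent of $\Pi G$.

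Rotate the ball so that $\zeta$ points along the first axis. For $\vartheta=(t,t',\vartheta')$,
$$
G\vartheta=t\frac{|\zeta|}{\sqrt n}\chi+\Pi(t\xi_1+t'\xi_2)+G'\vartheta'.
$$
Here $\xi_1,\xi_2$ are standard Gaussian, $G'$ consists of $d-3$ projected Gaussian columns, and all are independent. We replace $|\zeta|/\sqrt n$ by $\alpha^{-1/2}$ and drop $\Pi$ in the middle term. This changes the minima by $o(1)$ in $L^1$.

Define
$$
\Gamma(t,\varsigma,p)=\mathbb E\min_{|\vartheta'|\le p}\operatorname{dist}\Big(v+\frac t{\sqrt\alpha}\chi+\varsigma\xi+G'\vartheta',\ \mathcal M\Big),
$$
$$
\mathcal D_r=\{(t,\varsigma,p):\ |t|\le\varsigma,\ p\ge0,\ \varsigma^2+p^2\le r^2\}.
$$

For fixed $(t,t',p)$, the minimum over $\vartheta'$ is an $O(n^{-1/2})$-Lipschitz function of the Gaussian entries. It therefore concentrates at $\Gamma(t,\sqrt{t^2+t'^2},p)$. It is also Lipschitz in $(t,t',p)$, with a constant of bounded expectation that does not depend on $v$ or $\mathcal M$.

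A finite net now shows that the left side of the lemma equals $\min_{\mathcal D_{r+\Delta}}\Gamma+o(1)$. The same argument shows that the right side equals
$$
\min_{(t,\varsigma,p)\in\mathcal D_r}\Gamma\big(t+\Delta,\sqrt{\varsigma^2+\sigma^2},p\big)+o(1).
$$
On $\mathcal D_r$ we have $(t+\Delta)^2\le\varsigma^2+\sigma^2$ and $\varsigma^2+\sigma^2+p^2\le(r+\Delta)^2$. So the second minimum ranges over a subset of $\mathcal D_{r+\Delta}$. ∎

### B.2 Consequences of global optimality

Let $M$ be the rescaled margin vector of a kernel machine, and let $\mathcal M$ be the set of its permutations. If the loss is convex, let $\mathcal M$ be their convex hull. Before rescaling, no point of $\mathcal M$ has a larger total loss than $M$. Since $N$ is homogeneous,
$$
N(M)\le N(M')\qquad\text{for all }M'\in\mathcal M. \tag{10}
$$

The set $\mathcal M$ depends on $G$, so we need concentration uniformly in $\mathcal M$. Rounding the entries of $M$ to multiples of $\gamma>0$ moves $\mathcal M$ by at most $\gamma$. Because $\|M\|=1$, there are at most $(n+1)^{O(\sqrt n/\gamma)}=e^{o(n)}$ rounded multisets. For each of them, and for each $v$ independent of $G$,
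$$
\mathbb P\big(|F(v,r)-\bar F(v,r)|>\gamma\big)\le2e^{-n\gamma^2/(2r^2)}.
$$
Hence $F-\bar F\to0$ uniformly over $\mathcal M$.

We apply this to $v_\mu=V(U_\mu)+by^\mu$. Here $b$ and $r$ are rational, and $V$ belongs to a countable $L^2$-dense family of continuous functions of linear growth. Lipschitz continuity extends the conclusions below to all $b$, $r$ and $V\in L^2$.

By permutation invariance, $\bar F(v,r)$ depends on $v$ only through its empirical law. It is $1$-Lipschitz in this law for the Wasserstein distance $W_2$, and it is Lipschitz in $r$. Along a further subsequence it converges.

Let $\mathcal F(V,r')$ be the limit at radius $r'$ and at the law of $V+bY$. Here $Y$ is an independent uniform sign and $b$ is the limiting offset. Put $\Psi=\lim\|\psi\|$. By (10) and Lemma 1, for all $m'\in\mathbb R$ and $r'\ge0$,
$$
\mathcal F(m'U,r')^2+\Lambda(m'^2+r'^2)\ \ge\ \Psi^2+\Lambda(m^2+r^2). \tag{11}
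$$
Using the machine's own $\theta_\perp$ and $M$ in the definition of $F$ gives, for every $V=V(U)\in L^2$,
$$
\mathcal F(V,r)^2\le\Psi^2-2\,\mathbb E[\bar\psi\,(V-mU)]+\mathbb E(V-mU)^2. \tag{12}
$$
In particular $\mathcal F(mU,r)=\Psi$. With $\bar T=\bar\psi+mU$, equation (12) yields
$$
\mathcal F(V,r)\ge\Psi\quad\Longrightarrow\quad2\,\mathbb E[\bar T\,(V-mU)]\le\mathbb EV^2-m^2. \tag{13}
$$

### B.3 The conclusions

**Non-degeneracy.** Suppose that $(m,r,b)=0$, so that $\Psi=1$. Lemma 2 with $v=0$, $r=0$ and $\chi=M$ gives
$$
\mathcal F(0,\Delta)^2\le(1-\Delta/\sqrt\alpha)^2+\Delta^2.
$$
This contradicts (11) for small $\Delta$. From now on, let $m>0$.

**Part (i).** If $V$ has the law of $mU$, then (13) gives $\mathbb E[\bar TV]\le\mathbb E[\bar T\,mU]$. If $\bar T$ were not almost everywhere non-decreasing, exchanging two wrongly ordered sets of equal mass would violate this.

The normal equation $\Lambda\theta=Z^\top\psi/n$ gives $\Lambda m=\mathbb E[U\bar\psi]$.

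By the rearrangement inequality, the left side of the conclusion of (13) is largest for the monotone coupling of $V$ with $U$. Thus (13) holds for every coupling.

**Part (ii).** Let $\chi$ be bounded and continuous, with $\|\chi(U)\|_2=1$. For small $\Delta>0$, define $\beta$ by $m\sin\beta=\sigma$, with $\sigma$ as in Lemma 2. Then $(m\cos\beta)^2+(r+\Delta)^2=m^2+r^2$.

Let $U^\dagger$ be a copy of $U$, and put
$$
U'=U^\dagger\cos\beta+\xi\sin\beta,\qquad V=mU'+\frac\Delta{\sqrt\alpha}\chi(U^\dagger).
$$
Lemma 2 and (11) give $\mathcal F(V,r)\ge\mathcal F(mU\cos\beta,r+\Delta)\ge\Psi$. By (13), for every coupling,
$$
2\,\mathbb E[\bar\psi(U)(V-mU)]\le\mathbb E(V-mU)^2. \tag{14}
$$

The density of $U'$ is $\varphi(u)\big(1+a\operatorname{erf}(u\cot\beta/\sqrt2)\big)$. We can therefore obtain $U'$ from $U$ by reversing the sign of a positive value $u$ with probability
$$
\frac a{1+a}\operatorname{erfc}(u\cot\beta/\sqrt2).
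$$
We then draw $U^\dagger$ from its conditional law given $U'$.

As $\Delta\to0$, we have $U^\dagger-U\to0$ in probability and $\beta^2=2r\Delta/m^2+o(\Delta)$. Also $\mathbb E(U'-U)^2=O(\beta^3)=o(\Delta)$, so the right side of (14) is $o(\Delta)$.

By (i), $\bar\psi(0^+)$ exists and is finite. Since $\int_0^\infty t\operatorname{erfc}(t/\sqrt2)\,dt=1/2$,
$$
\mathbb E[\bar\psi(U)(U'-U)]=-2a\int_0^\infty u\,\bar\psi(u)\varphi(u)\operatorname{erfc}\Big(\frac{u\cot\beta}{\sqrt2}\Big)du=-a\varphi(0)\bar\psi(0^+)\beta^2+o(\beta^2).
$$
Dividing (14) by $2\Delta$ and letting $\Delta\to0$ gives
$$
\frac{\mathbb E[\bar\psi\chi]}{\sqrt\alpha}\le2a\varphi(0)\,\bar\psi(0^+)\,\frac rm .
$$
The supremum of the left side over $\chi$ is $\|\bar\psi\|_2/\sqrt\alpha$. This is positive, because $\|\bar\psi\|_2\ge\Lambda m$ by (i). Part (ii) follows.

**Part (iii).** If $\mathcal M$ is convex, so is $V\mapsto\mathcal F(V,r)$. Let $V$ have the law of $mU$. Then $\mathcal F(V,r)=\mathcal F(mU,r)=\Psi$, so by convexity $\mathcal F(mU-t(V-mU),r)\ge\Psi$ for $t>0$.

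Letting $t\to0$ in (12) gives $\mathbb E[\bar\psi\,(V-mU)]\ge0$. The exchange argument of (i) shows that $\bar\psi$ is non-increasing. ∎

## Appendix C. The lower bounds

It suffices to treat limit points with $m>0$. By homogeneity take $m=1$, and put $h=\bar\psi(0^+)>0$.

### C.1 Convex losses: Theorem 3(a)

By Theorem 1(iii), $\bar\psi\ge h$ on $\{U<0\}$. Since $\mathbb E[U\bar\psi]>0$,
$$
(2-\varepsilon)\,\mathbb E[U\bar\psi\mid U>0]\ge\varepsilon h\,\mathbb E|\xi|.
$$
Because $\bar\psi$ is non-increasing, $\mathbb E[U\bar\psi\mid U>0]\le\mathbb E|\xi|\cdot\mathbb E[\bar\psi\mid U>0]$. Hence $\mathbb E[\bar\psi\mid U>0]\ge\varepsilon h/(2-\varepsilon)$, and
$$
\frac{\|\bar\psi\|_2^2}{h^2}\ge\frac\varepsilon2+\frac{2-\varepsilon}2\Big(\frac\varepsilon{2-\varepsilon}\Big)^2=\frac\varepsilon{2-\varepsilon}.
$$
Now apply (4) and (3). ∎

### C.2 The inequality (8)

Put $s=\delta+\Lambda^{2/3}$. Then $S\asymp s^3$ and $\mathcal V(S)\asymp s$. Pass to a subsequence along which $s$ and $\delta/s$ converge.

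We may assume $\mathcal E_{\rm gen}\le C\sqrt{s/\alpha}$, since otherwise there is nothing to prove. By (3), $R\le C\sqrt{s/\alpha}=o(s)$.

Suppose that $M_\mu<0$. Raising $M_\mu$ slightly does not increase an admissible loss. Hence $\partial N/\partial M_\mu\ge0$, which means $y^\mu w_\mu\ge0$. By Lemma 1, in the limit $\psi\ge0$ on $\{M<0\}$. On $\{M\ge0\}$ we have $\psi\ge-u$. So
$$
\psi\ge-u_+\quad\text{almost surely}. \tag{15}
$$

We bound $\mathbb E\bar\psi^2$ on three disjoint ranges of $U$.

**The range $0<U<h$.** By Theorem 1(i),
$$
\mathbb E[\bar\psi^2;0<U<h]\ge(2-\varepsilon)\int_0^h(h-u)^2\varphi(u)\,du\ge c\,h^2\min(h,1). \tag{16}
$$

**The range $U<0$.** We claim that this range contributes at least $\varepsilon Q(\tau)-o(s^3)$. This is trivial if $\delta=o(s)$, so let $\delta\asymp s$.

The support of $(u,M)$ contains no two points with $u_1<u_2$ and $M_1>M_2$. Otherwise, exchanging the margins of a positive fraction of the samples would lower $N_0$ by a constant, contradicting (10).

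Hence there is $u_0\in[-\infty,\infty]$ such that $M\ge0$ when $u>u_0$ and $M<0$ when $u<u_0$. Every sample with $U<0$ is a fact, and these samples have mass $\varepsilon/2$. The recall constraint therefore gives
$$
\mathbb P(U<0,\ u\ge u_0)\ge\varepsilon\delta/2=\mathbb P(-\tau<U<0). \tag{17}
$$

Fix a small $\eta>0$, and let $t=\min(\tau,1/\eta)$. Suppose that $u_0>-(1-2\eta)t$. Then the event on the left of (17) is contained in
$$
\{-(1-\eta)t\le U<0\}\cup\{|e|>\eta\max(|U|,t)\}.
$$
By (9), the second set has mass $o(t)$, which contradicts (17). So $u_0\le-(1-2\eta)t$ for large $\alpha$.

Consider $I=\{-(1-3\eta)t<U<0\}$. On $I$, if $|e|<\eta t$ then $M\ge0$, and so $\psi\ge|U|-|e|$. If instead $|e|\ge\eta t$, then $|U|\le|e|/\eta$, and $\psi\ge-|e|$ by (15).

In both cases $\psi\ge|U|-2|e|/\eta$. Conditioning on $U$ and using (9),
$$
\|\bar\psi\,\mathbb 1_I\|_2\ge\|U\mathbb 1_I\|_2-\frac2\eta\|e\,\mathbb 1_I\|_2=\sqrt{\varepsilon Q((1-3\eta)t)}-o(s^{3/2}).
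$$
Since $Q((1-3\eta)t)\ge(1-O(\eta))Q(\tau)$ and $\eta$ is arbitrary, the claim follows.

**The range $U>h$.** We claim that this range contributes at least $2\Lambda^2/(2-\varepsilon)-o(s^3)$. Since $\Lambda\to0$, this is trivial unless $s\to0$.

In that case, (4) gives $\|\bar\psi\|_2^2\le Csh^2$, and then (16) gives $h\le Cs$. Therefore
$$
\mathbb E[U\bar\psi;0<U<h]\le Ch^{3/2}\|\bar\psi\|_2=O(s^3).
$$
By (15) and (9),
$$
\mathbb E[U\bar\psi;U<0]\le\mathbb E[|U|u_+;U<0]\le\mathbb Ee^2=o(s^2).
$$
Theorem 1(i) now gives $\mathbb E[U\bar\psi;U>h]\ge\Lambda-o(s^{3/2})$. The claim follows by Cauchy–Schwarz, because $\mathbb EU_+^2=(2-\varepsilon)/2$.

Adding the three ranges gives
$$
\|\bar\psi\|_2^2/h^2\ge\mathcal V\big((1-o(1))S\big)\ge(1-o(1))\mathcal V(S).
$$
Equations (4) and (3) give (8). ∎

### C.3 The lower bound in (7)

The term $1/\alpha$ holds for every learner. Indeed, the limiting Bayes error is positive, non-increasing in $\alpha$, and asymptotic to a positive multiple of $1/\alpha$. Its formula is proved in [13] and expanded in [1, Sec. 2.1].

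For the first term, Section C.2 applies when $\alpha\delta\to\infty$ with $s=\delta$. Its first two ranges use no assumption on $\Lambda$. Hence $\mathcal E^\star\ge c\sqrt{\delta/\alpha}$ once $\alpha\delta$ exceeds a constant. Below that constant, $\sqrt{\delta/\alpha}=O(1/\alpha)$.

For the second term, combine $\|\bar\psi\|_2\ge\Lambda$ with (16):
$$
\frac{\|\bar\psi\|_2}h\ge\max\Big\{\frac\Lambda h,\ c\min(\sqrt h,1)\Big\}\ge c\min(\Lambda,1)^{1/3}.
$$
Apply (4) and (3). ∎

## Appendix D. The upper bounds

### D.1 A scalar comparison

In this appendix the margins are not rescaled. Suppose that
$$
\tilde\ell(u)=\min_M\Big\{\frac{\mu_\star^2}\lambda\ell(M)+\frac12(M-u)^2\Big\}
$$
has a Lipschitz derivative $-g$. If $\|M\|$ stays bounded, Lemma 1 shows that $(\theta,b)$ is within $o(1)$ of optimal, against any bounded competitor, for
$$
J(\theta,b)=\frac1n\sum_\mu\tilde\ell\big((Z\theta+by)_\mu\big)+\frac\Lambda2|\theta|^2+\frac{\Lambda_0}2b^2 .
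$$
Put $\rho^2=m^2+r^2$ and $\omega=mU+r\xi+bY$.

We use Gordon's min–max inequality [14, 15] in the following form; see [16] for a related use. For a compact set $\mathcal S\subset\mathbb R^n$, a number $t>0$ and an independent standard Gaussian $\zeta\in\mathbb R^{d-1}$,
$$
\mathbb P\Big(\min_{|\vartheta|=r}\operatorname{dist}(G\vartheta,\mathcal S)<t\Big)\le2\,\mathbb P\Big(\operatorname{dist}(r\xi,\mathcal S)\le\frac{r|\zeta|}{\sqrt n}+t\Big).
$$
Apply this conditionally on $(U,y)$ to bounded sublevel sets of the empirical loss, and take a net in $(m,r,b)$. Uniformly on bounded sets,
$$
J(\theta,b)\ge\inf_{\|D\|_2\le r/\sqrt\alpha}\mathbb E\tilde\ell(\omega+D)+\frac\Lambda2\rho^2-o(1), \tag{18}
$$
where $D$ may be coupled arbitrarily with $\omega$.

As a competitor, take $b'=0$ and $\theta'=(m',r'G^\top\chi/|G^\top\chi|)$, where $\chi_\mu=\chi(U_\mu)$ and $\|\chi(U)\|_2=1$. The decomposition of $G$ in the proof of Lemma 2 evaluates $J(\theta',0)$. Thus every limit point satisfies
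$$
\inf_{\|D\|_2\le r/\sqrt\alpha}\mathbb E\tilde\ell(\omega+D)+\frac\Lambda2\rho^2\ \le\ \mathbb E\tilde\ell\Big(m'U+r'\xi+\frac{r'\chi(U)}{\sqrt\alpha}\Big)+\frac\Lambda2(m'^2+r'^2). \tag{19}
$$

### D.2 The hinge loss: Theorem 3(b)

For the hinge loss, $g$ is the function in the theorem. The map $\rho\mapsto\mathbb E[Ug(\rho U)]$ is strictly decreasing once it leaves its positive initial value. It is negative for large $\rho$, because $\varepsilon>0$. Hence $\rho_0$ exists and is unique.

The function $(m,r,b)\mapsto\mathbb E\tilde\ell(\omega)$ is $C^2$ near $(\rho_0,0,0)$. There it has zero gradient and a positive diagonal Hessian. By integration by parts, the coefficient of both $r^2$ and $b^2$ is
$$
A=-\tfrac12\mathbb Eg'(\rho_0U)=a\varphi(0)g(0)/\rho_0 .
$$

For large $\alpha$, equation (18) shows that $J$ on a small fixed sphere around $(\rho_0e_\star,0)$ exceeds its value at the centre by a constant. Since $\ell\ge0$, the quantity $N(M)$ is bounded, so the multiplicative estimate in Lemma 1 applies. By convexity of $J$, the pair $(\theta,b)$ lies inside the sphere. In particular $\|M\|$ is bounded.

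Use (19) first with $(m',r')=(\rho_0,0)$. Since $\Lambda=O(1/\alpha)$, this gives $|m-\rho_0|+r+|b|=O(\alpha^{-1/2})$.

Next let $r_*=\|g(\rho_0U)\|_2/(2A\sqrt\alpha)$. Use (19) with $(m',r')=(\rho_0,r_*)$ and $\chi\propto g(\rho_0U)$. Taylor expansion gives
$$
c(m-\rho_0)^2+A(r-r_*)^2+Ab^2\le o(1/\alpha).
$$
By (3), $\mathcal E_{\rm gen}\simeq r_*/(\pi\rho_0)$, which is the stated formula. ∎

### D.3 Equality in (8)

Let $s=\delta+\Lambda^{2/3}$, and pass to a subsequence along which $\delta\to\delta_0$. Fix a small $\eta>0$. Constants may depend on $\varepsilon$ and $\delta_0$, but not on $\eta$.

**The loss.** Replace $\delta$ by $\max(\delta,\eta s)$, which only strengthens the recall constraint. Set $\tau'=(1+5\eta)\tau$ if $\delta_0<1$, and $\tau'=\infty$ if $\delta_0=1$.

Define $S$, $h$ and $\mathcal V$ by (5) and (6), with $\tau'$ in place of $\tau$. These changes multiply $\mathcal V$ by $1+O(\eta)+o(1)$. We have $h\asymp s$. Let
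$$
g_*(u)=-u\,\mathbb 1\{-\tau'\le u<0\}+(h-u)\,\mathbb 1\{0\le u\le h\}.
$$
The function $u+g_*(u)$ is non-decreasing. It is the proximal map of the staircase in Section 3.2, with $\tau'$ in place of $\tau$.

Let $u+g_0(u)$ be its least $L$-Lipschitz majorant, where $L=\eta^{-4}$. Then $g_0(0)=h$ and $0\le g_0-g_*\le Cs$. The difference is supported on a set of length at most $Cs/L$.

Put $\kappa=\eta s^{3/2}$ and $\Lambda'=2\Lambda/(2-\varepsilon)$. Define
$$
\ell_0(u)=\int_u^\infty g_0,\qquad\ell_1(u)=\frac\kappa2\Big(u-\frac1{\bar U}\Big)^2-\frac{\Lambda'}2u_+^2,\qquad\tilde\ell=(1-\kappa)\ell_0+\ell_1 .
$$
The function $W(u)=u^2/2-\tilde\ell(u)$ has derivative
$$
T(u)=(1-\kappa)\big(u+g_0(u)\big)+\kappa/\bar U+\Lambda'u_+ .
$$
This derivative is non-decreasing and $2L$-Lipschitz.

Take $\lambda=\mu_\star^2$ and $\ell(M)=W^*(M)-M^2/2$, where $W^*$ is the convex conjugate. Then
$$
\ell(M)+\tfrac12(M-u)^2\ge\tilde\ell(u)+\frac{(M-T(u))^2}{4L}, \tag{20}
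$$
with equality at $M=T(u)$.

The slope of $\ell$ at $T(u)$ is $-g(u)$. If $T(u)\le0$, then $u<0$ and $g(u)>0$. So $\ell$ is admissible. If $\tau'=\infty$, then $\ell$ is infinite on $(-\infty,0]$.

**The population objective.** Let $z$ be an independent standard Gaussian variable, and put $f=mz+r\xi+b$. Define
$$
k(t)=\frac{1+a}2\ell_0(|t|)+\frac{1-a}2\ell_0(-|t|),\qquad\Xi(t)=\int_{-t}^tg_0 .
$$
The variable $\omega$ has the law of $yf$, where $\mathbb E[y\mid z,\xi]=a\operatorname{sign}z$. Splitting according to the sign of $fz$ shows that $P:=\mathbb E\tilde\ell(\omega)+\Lambda\rho^2/2$ equals, up to an additive constant,
$$
\frac\kappa2\Delta^2-\frac\Lambda2b^2+(1-\kappa)\mathbb Ek(f)+a\,\mathbb E\Big[(1-\kappa)\Xi(|f|)+\frac{\Lambda'}2f^2;\ fz<0\Big]. \tag{21}
$$
Here $\Delta^2=(m-1)^2+r^2+b^2$.

By hypothesis, either $b=0$, or both $\Lambda$ and $s^2$ are $o(\kappa)$. Also $|\ell_1'(u)|\le Cs^{3/2}(1+|u|)$, so the perturbation $D$ changes the contribution of $\ell_1$ by $o(\kappa)(1+\Delta^2)$.

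Apply (18) on the unit sphere to the homogeneous quadratic part of $\ell_1$, and use $\ell_0\ge0$. For large $\alpha$ this gives $J\ge\kappa(|\theta|^2+b^2)/4-C$.

Together with (20) and Lemma 1, this makes the objective (1) quadratically coercive in $M$. Thus minimizers exist, $\|M\|$ is bounded, and (19) applies. Moreover, $\|M-T(u)\|\to0$ as $d\to\infty$.

**Step 1: $\Delta\le\eta$.** Use (19) with $(m',r')=(1,0)$. If $\delta_0=0$, then $0\le\ell_0\le Cs^2=o(\kappa)$, and (21) gives $\Delta\to0$.

Suppose that $\delta_0>0$. Then $b=0$, and $D$ changes the whole objective by $o(1)(1+\Delta^2)$. Also $\mathbb Ek(f)=\mathbb E\ell_0(\rho U)$.

Up to a uniform error $C/L+o(1)$, we may replace $\ell_0(u)$ by $\ell_*(u)=\int_u^\infty g_*$ and assume $(2-\varepsilon)H(h)=\varepsilon Q(\tau')$. We claim that $\rho=1$ then minimizes $\mathbb E\ell_*(\rho U)$. The derivative of this function is
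$$
\rho\big[\varepsilon Q(\tau'/\rho)-(2-\varepsilon)H(h/\rho)\big].
$$
So it suffices to show that $x\mapsto Q(\tau'x)/H(hx)$ is decreasing. This is clear if $\tau'=\infty$.

If $\tau'<\infty$, let $c=h/\tau'$. The inequality $1-e^{-x^2}\ge x^2e^{-x^2/2}$ gives $H(\sqrt2x)\ge\sqrt2Q(x)$. Since $H(h)<Q(\tau')$, it follows that $c<\sqrt2$. Therefore
$$
\frac{Q'(x)}{H'(cx)}=\frac{x^2\,e^{-(2-c^2)x^2/4}}{2\sinh(c^2x^2/4)}
$$
is decreasing. The monotone form of l'Hôpital's rule proves the claim.

Equation (21) now gives $\kappa\Delta^2\le C/L+o(1)$. So $\Delta\le\eta$ for small $\eta$ and large $\alpha$.

**Step 2: $R\le C\sqrt{s/\alpha}$.** When $b\ne0$, the bound $\sup|k|\le Cs^2$ and evenness in $b$ give
$$
\mathbb Ek(f)-\mathbb Ek(\rho z)=O(s^2b^2)=o(\kappa b^2).
$$
So by (21),
$$
P(m,r,b)-P(\rho,0,0)=(1-\kappa)a\,\mathbb E[\Xi(|f|);fz<0]+\Theta,\qquad0\le\Theta\le C\eta sR^2. \tag{22}
$$

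With $e_0=|r\xi+b|$, the expectation in (22) equals
$$
\mathbb E\int_0^{e_0/m}\Xi(e_0-mz)\varphi(z)\,dz .
$$
Since $\Xi(t)\ge\frac h2\min(t,h)$, it is at least $csR\min(R,s)$. Since $\Xi(t)=2ht+O(Lt^2)$, it equals $(1+o(1))h\varphi(0)R^2/m$ when $R=o(s)$.

We now bound the effect of $D$. If $\tau'<\infty$, then $g_0$ is bounded by $Cs$ and supported in $[-Cs,Cs]$. Hence
$$
\ell_0(\omega+D)-\ell_0(\omega)\ge-Cs\min(1,s/|\omega|)\,|D|.
$$
If $\tau'=\infty$, the same difference is at least $-C(1+|\omega|)|D|$, and $s\asymp1$.

The density of $\omega$ is bounded. By Cauchy–Schwarz and the bound on $\ell_1'$, in both cases
$$
\mathbb E\tilde\ell(\omega+D)\ge\mathbb E\tilde\ell(\omega)-Cs^{3/2}r/\sqrt\alpha .
$$
Using (19) with $(m',r')=(\rho,0)$ gives $\min(R,s)\le C\sqrt{s/\alpha}$. Since $\alpha s\to\infty$, we get $R\le C\sqrt{s/\alpha}=o(s)$.

**Step 3: the constant.** Let $g_\circ(u)=g_*(u)+\Lambda'u_+$. The cross term in its squared norm is $O(\Lambda s^3)$. Hence $\|g_\circ(U)\|_2^2=(1+o(1))h^2\mathcal V$.

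For large $\alpha$,
$$
\|g(\omega)-g_\circ(U)\|_2\le C\sqrt\eta\,s^{3/2}. \tag{23}
$$
Indeed, the difference has three parts:

- The terms containing $\kappa$, and the term $g_0-g_*$, contribute $O(\eta s^{3/2})$.
- The function $g_*$ has at most two jumps, each of size $O(s)$. One of them lies between $U$ and $\omega$ with probability $O(\eta s)$.
- The linear pieces of $g_*$ and the term $\Lambda'u_+$ contribute $O(\eta s^{3/2}+R\sqrt s)$.

Put
$$
A=ah\varphi(0),\qquad B=\frac{\|g_\circ(U)\|_2}{\sqrt\alpha},\qquad r_*=\frac B{2A}\asymp\sqrt{s/\alpha}.
$$
Use (19) with $r'=r_*$, $m'^2+r'^2=\rho^2$ and $\chi\propto g_\circ$.

Expand both sides to first order in the perturbation. The remainders are $O(Ls/\alpha^2)=o(s^2/\alpha)$. Equations (22) and (23) apply to both sides, and give
$$
A(r^2+b^2)-Br\le Ar_*^2-Br_*+C\sqrt\eta\,s^2/\alpha .
$$
Thus $(r-r_*)^2+b^2\le C\sqrt\eta\,r_*^2$. By (3),
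$$
\mathcal E_{\rm gen}=\big(1+O(\eta^{1/4})\big)\frac{r_*}\pi=\big(1+O(\eta^{1/4})\big)\sqrt{\frac{\mathcal V}{2\pi a^2\alpha}} .
$$

**Step 4: recall.** If $\tau'=\infty$, every training margin is positive.

Otherwise, $T(u)\ge\kappa/\bar U>0$ whenever $u\ge-\tau'$. Since $\|M-T(u)\|\to0$, all but $o(n)$ of the samples with $u\ge-\tau'$ are classified correctly.

A sample with $U\ge-(1+\eta)\tau$ and $|e|\le\eta\max(|U|,\tau)$ has $u\ge-\tau'$. Among facts, $U$ is standard Gaussian. By (9), for large $\alpha$,
$$
\mathcal E_{\rm mem}\le\Phi\big(-(1+\eta)\tau\big)+o(\tau)<\Phi(-\tau)=\frac{1-\delta}2 .
$$
Since $\eta$ is arbitrary, equality holds in (8). ∎

### D.4 The upper bound in (7)

First consider the minimum-norm interpolator, $M=\mathbf 1$, which has perfect recall. We have
$$
Z^\top Z/n=I+O(\alpha^{-1/2}),\qquad Z^\top\mathbf 1/n=\bar Ue_\star+O(\alpha^{-1/2}),\qquad |Z^\top y|/n=O(\alpha^{-1/2}).
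$$
For large $\alpha$, the normal equations of (2) therefore give
$$
(1+\Lambda)\theta=\bar Ue_\star+O(\alpha^{-1/2}),\qquad |b|\le C|\theta|/\sqrt\alpha+o(1).
$$
Hence $\mathcal E^\star\le C/\sqrt\alpha$ for all $\alpha\ge1$, uniformly in $\delta$ and $K$.

Let $s_0=\delta+\min(\Lambda,1)^{2/3}+1/\alpha$. The right side of (7) is of order $\sqrt{s_0/\alpha}$. Suppose that $\mathcal E^\star/\sqrt{s_0/\alpha}\to\infty$ along some sequence. By the previous paragraph, $s_0\to0$.

Choose $\delta'\to0$ with $\delta'/s_0\to\infty$ so slowly that $\mathcal E^\star/\sqrt{\delta'/\alpha}\to\infty$. The second equality case of Theorem 2(b) gives
$$
\mathcal E^\star(\alpha,\delta,K)\le\mathcal E^\star(\alpha,\delta',K)\le C\sqrt{\delta'/\alpha},
$$
which is a contradiction. ∎
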